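# On the undecidability of convergence of truncated projection methods for box constrained quadratic programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the truncated projection method of Dembo and Tulowitzki, a projected Newton method with Armijo backtracking, can simulate a universal computer. For each rational backtracking factor we construct one strictly convex box constrained quadratic program, with rational data and an interior solution, for which it is undecidable whether the method converges to the solution from a given rational starting point. No computable function bounds the length of its terminating runs. These results assume exact arithmetic and subproblems solved either exactly or by conjugate gradients with sufficiently small forcing terms. They refute the convergence and finite termination claimed for the method.

On a second problem, with twelve variables and a suitable starting point, the method with exact subproblem solutions stalls for $\Omega(1/\delta)$ iterations under every perturbation of size $\delta$ of the objective data. So does Bertsekas' safeguarded method with tolerance at most $\delta$. Including all breakpoints among the trial steps restores convergence.

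## 1. Introduction

We consider the problem

$$(BQP)\qquad \text{minimize } Q(x)=\tfrac12x^THx+c^Tx\quad\text{subject to } l\le x\le u, \tag{1}$$

where $H$ is symmetric positive definite and the bounds $l<u$ are finite. Its unique solution is denoted by $x^*$.

A natural way to change many active constraints at once is to fix the binding variables, compute a Newton direction in the others, and backtrack along the projection of that direction onto the box. With the direction computed by truncated conjugate gradients, this is the **truncated projection method (TP)** of Dembo and Tulowitzki [7]. An iteration of the same kind is used in trajectory optimization [14]. Propositions 4.1 and 4.2 of [7] assert that TP always converges to $x^*$, and that it terminates on nondegenerate problems. One would like to strengthen these assertions to a bound on the number of iterations.

Feasible direction methods have long been known to be vulnerable to jamming [11, 15]. Bertsekas [3] guards against it by treating nearly binding variables separately, and Moré and Toraldo [13] interleave gradient projection steps. TP has neither safeguard. One might still hope to characterize its successful runs and bound their length.

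We prove that both tasks are impossible, even on one fixed problem with no constraint active at the solution. In exact arithmetic and with sufficiently small forcing terms, convergence of TP on this problem is undecidable. Among terminating runs, the number of iterations needed to remove one percent of the optimality gap has no computable bound. With one more variable, the same behavior occurs on open sets of starting points.

The construction uses the line search as a storage device. The number of backtracking steps is the head position of a machine. Variables close to their bounds remember earlier step sizes, and the signs of the multipliers select the next instruction.

Section 2 states the method. Section 3 realizes a class of switching systems by quadratic programs, and Section 4 programs these systems. Section 5 treats perturbations and safeguards and compares our results with earlier work.

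## 2. Notation and Definitions

We follow the notation of [7]. Let $g(x)=Hx+c$. The **binding** set $\mathcal B(x)$ contains the indices with $x_i=l_i$ and $g_i(x)\ge0$, or with $x_i=u_i$ and $g_i(x)\le0$. Setting these components of $g$ to zero gives the **projected gradient** $g^P$. The problem is **nondegenerate** if $g_i(x^*)\ne0$ whenever $x_i^*$ is at a bound. The **gap** at $x$ is $Q(x)-Q(x^*)$.

We write $[\cdot]^\#$ for projection onto the box, $[\cdot]_+$ for the positive part, and $\mathbf 1$ for a vector of ones. Additive constants in $Q$ are immaterial. Throughout, $\sigma\in(0,1)$ is rational and $\gamma\in(0,\frac12)$.

**Method TP.** Start from a feasible $x_0$ and repeat the following while $g^P(x_k)\ne0$.

1. (Direction) Apply conjugate gradients, starting from $p=0$, to the minimization of $Q(x_k+p)$ subject to $p_i=0$ for $i\in\mathcal B(x_k)$. Let $p_k$ be the first iterate with residual norm at most $\eta_k\|g^P(x_k)\|$.
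2. (Step size) Put $x_k(t)=[x_k+tp_k]^\#$. Let $\alpha_k$ be the first of $t=1,\sigma,\sigma^2,\dots$ such that
$$Q(x_k(t))-Q(x_k)\le\gamma t\,g(x_k)^Tp_k. \tag{2}$$
3. (Update) Set $x_{k+1}=x_k(\alpha_k)$.

The unit initial step agrees with [7, Remark 4.1]. We call the method **exact** if all $\eta_k=0$. We also consider the test of Bertsekas [2],

$$Q(x_k(t))-Q(x_k)\le\gamma\, g(x_k)^T(x_k(t)-x_k). \tag{3}$$

The default choices in [7] are $\sigma=0.6$, $\gamma=0.1$ and

$$\eta_k=\min\{0.03\|g^P(x_k)\|,\ \|g^P(x_k)\|^2\}. \tag{4}$$

Finally, fix $\beta=\sigma^2(1-\sigma)/4$. Then $3\beta\le\sigma^2$ and $(1+4\beta)\sigma\le1$.

## 3. Switching systems as quadratic programs

A **switching system** acts on a nonnegative vector $y$ of **registers**, two of which are called **clocks**. It is specified by nonzero rational vectors $s_0,\dots,s_J$, the **sensors**, and rational vectors $d_1,\dots,d_J$, the **drifts**, such that

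$$s_0-\sum_{j=1}^Jd_j=\mathbf 1. \tag{5}$$

Its **target**, and its step of size $\alpha$, are

$$T(y)=\sum_{j\ge1:\ s_j^Ty>0}d_j,\qquad y^+=[(1-\alpha)y+\alpha T(y)]_+ . \tag{6}$$

We say that $y$ is **timed for** $\alpha$ if

- one clock lies in $[(1+\beta)\alpha,(1+3\beta)\alpha]$ and has target $-1$, and
- the other clock is positive and has target at least $\beta\sigma$.

We shall make exact TP perform (6), with the clocks dictating the outcome of the line search.

### 3.1. The construction

Introduce variables $v=(v_0,\dots,v_J)$ and $w=(w_0,\dots,w_{J+1})$. For $z=(y,v,w)$ define

$$\begin{aligned}P(z)={}&\tfrac12\Big\|y-\sum_{j=0}^Jv_js_j-\sum_{j=1}^J(w_0-2w_j)(s_j+d_j)\Big\|^2+\tfrac12\sum_{j=1}^J(v_j-w_j)^2\\&+\tfrac12\sum_{j=0}^J(w_j+1-2v_0)^2+\tfrac{2J+3}{2}(w_{J+1}-2w_0-1-v_0)^2+\tfrac12(v_0-1)^2 .\end{aligned}$$

By (5), all the squares vanish at exactly one point $z^*$, which has $w_{J+1}=4$ and all other entries equal to 1. Hence $P$ is strictly convex. Direct differentiation gives

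$$\frac{\partial P}{\partial v_j}(y,0,0)=-s_j^Ty,\qquad j=0,\dots,J. \tag{7}$$

For $j=0$ the constant terms cancel because $-2(J+1)+(2J+3)-1=0$.

For $\Gamma\subseteq\{1,\dots,J\}$, let $z^\Gamma$ minimize $P$ subject only to $v_j=0$ for $j\notin\Gamma$. In particular $v_0=0$. The free variables $y$ and $w_{J+1}$ make the first and fourth terms vanish, and the other terms separate. Thus $z^\Gamma$ is given by

$$y=\sum_{j\in\Gamma}d_j,\qquad w_0=w_{J+1}=-1,\qquad (v_j,w_j)=\begin{cases}(-1,-1),&j\in\Gamma,\\(0,-\frac12),&j\in\{1,\dots,J\}\setminus\Gamma.\end{cases} \tag{8}$$

Releasing $v_j$ therefore adds $d_j$ to the register part of the Newton direction. Since $v_j$ is sent towards a negative value, the projection returns it to zero.

One more variable $\xi$ controls the line search. For $x=(z,\xi)$ put

$$Q(x)=P(z)+\tfrac12\rho(x)^2,\qquad \rho(x)=1+\xi+\ell^Tz, \tag{9}$$

and impose the bounds $0\le z\le U\mathbf 1$ and $|\xi|\le U$. The vector $\ell$ equals $M$ on the two clocks, $0$ on $v$, and $-M_0$ elsewhere. Here $M_0=2+\|\nabla P(0)\|_\infty$, and the integer $M\ge M_0$ is chosen below.

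The function $Q$ is strictly convex, with minimizer $x^*=(z^*,-1-\ell^Tz^*)$. Its minimizer on the subspace associated with $\Gamma$ is $x^\Gamma=(z^\Gamma,-1-\ell^Tz^\Gamma)$. After choosing $M$, take an integer $U$ such that all entries of these points have absolute value at most $U-1$. Then $x^*$ is interior.

At the origin, $g_i\ge2$ on the clocks, $g_i\le-2$ on the other registers and on $w$, and $g_\xi=1$.

### 3.2. One iteration of the exact method

The next lemma allows perturbed data for use in Section 5. Section 4 needs only $\delta=0$.

**Lemma 3.1:** *For each switching system there are $M$, $C$ and $r>0$ with the following properties. Perturb the data $H,c$ of (9) by at most $\delta\le r$ in norm, keeping $H$ symmetric. Let $x=(y,0,0,\xi)$ be feasible, with $\|x\|\le r$, both clocks positive, and $|s_j^Ty|\ge C\delta$ for all $j$. Apply one iteration of exact TP, with test (2) or (3).*

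*(a) If $\delta=0$ and $s_j^Ty>0$ for all $j\ge0$, the next iterate is $x^*$.*

*(b) If $s_0^Ty<0$ and $y$ is timed for $\alpha=\sigma^m\le r$, the accepted step is $\alpha$. The next iterate has $v=w=0$ and lies within $C\alpha$ of $x$. Its registers differ from (6) by at most $C\alpha\delta$.*

*(c) The ratio of the gaps at any two feasible points of norm at most $r$ exceeds $0.99$.*

**Proof:** We choose $M$ independently of $r\le1$ and then take $r$ sufficiently small. Part (c) follows by continuity, since the origin is not optimal.

For small $r$ we have $\frac12\le\rho(x)\le2$, and the gradient is negative on $w$ and on the registers other than the clocks. These variables are not binding. Neither are the clocks or $\xi$, which are strictly between their bounds. By (7), for $C$ large enough, $v_j$ is binding exactly when $s_j^Ty\le0$.

In case (a) nothing is binding, so $p=x^*-x$. The unit step is feasible and changes $Q$ by $\frac12g^Tp$. It passes both tests.

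In case (b) let $\Gamma=\{j:s_j^Ty>0\}$. Then $x+p=x^\Gamma+O(\delta)$. For $t\le1$, only the lower bounds on $z$ can affect the projection.

*Steps $t\in[\alpha/\sigma,1]$ are rejected.* First let $\delta=0$. The projection adds a vector $f(t)\ge0$ to $(1-t)z+tz^\Gamma$, and $\|f(t)\|_1\le Dt$ with $D=\max_\Gamma\|z^\Gamma\|_1$. Before projection, the clock with target $-1$ has value at most

$$(1+3\beta)\alpha-t\le(1+3\beta)\sigma t-t\le-\beta\sigma t .$$

Its component of $f(t)$ is therefore at least $\beta\sigma t$, and

$$\rho(x(t))=(1-t)\rho(x)+\ell^Tf(t)\ge\rho(x)+t(M\beta\sigma-M_0D-2).$$

The change in $P$ is at most $C_0t$ in absolute value, with $C_0$ independent of $M$. Choose $M$ so that $M\beta\sigma-M_0D-2\ge2C_0+4$. Since $\rho(x)\ge\frac12$, we obtain $Q(x(t))-Q(x)\ge2t$.

A perturbation of the data moves the trial point by $O(t\delta)$ and adds to $Q$ a function with Lipschitz constant $O(\delta)$ on the box. For small $r$ the objective thus still increases by at least $t$. This violates (2). It also violates (3), since convexity gives $g^T(x(t)-x)\le Q(x(t))-Q(x)$.

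*The step $\alpha$ is accepted.* For $\alpha\le\beta/4$, the two clock components of $(1-\alpha)y+\alpha T(y)$ are at least $\beta\alpha/2$ and $\beta\sigma\alpha$, respectively. An error $O(\alpha\delta)$ leaves them positive. Every component raised by the projection therefore has a negative gradient. Moreover $p^THp\ge\rho(x)^2-O(\delta)\ge\frac15$. Hence

$$g^T(x(\alpha)-x)\le\alpha g^Tp=-\alpha p^THp\le-\alpha/5 .$$

Since $\|x(\alpha)-x\|\le\alpha\|p\|=O(\alpha)$, the second order term is $O(\alpha^2)$. For small $r$ it follows that

$$Q(x(\alpha))-Q(x)\le\tfrac12g^T(x(\alpha)-x)\le\tfrac12\alpha g^Tp,$$

and both tests hold. The description of the next iterate follows from (8). q.e.d.

### 3.3. The effect of truncation

Exact TP is invariant under positive diagonal changes of variables and under multiplication of $Q$ by a positive number. We use this freedom to make the truncated method agree with the exact one.

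Call an index set $F$ **regular** if every connected component of the graph of the nonzero entries of $H_{FF}$ contains an index with $g_i(0)\ne0$. The nonbinding sets in Lemma 3.1, with $\delta=0$, are regular. Indeed, they contain $y$, $w$ and $\xi$, where $g(0)$ has no zero entry, and each $v_j$ is adjacent to a register because $s_j\ne0$.

**Lemma 3.2:** *Any problem BQP can be rescaled as above, by rational factors, so that the following holds for some $\eta_*>0$ and some neighborhood of the origin. At each feasible point of the neighborhood whose nonbinding set is regular, Step 1 with $\eta_k\le\eta_*$ returns the exact direction. Furthermore, (4) gives $\eta_k\le\eta_*$ throughout the box.*

**Proof:** Fix a nonempty regular $F$, and put $A=H_{FF}$ and $b=g_F(0)$. A positive diagonal scaling $S$ replaces these by $SAS$ and $Sb$. We claim that for almost every $S$ the Krylov space of this pair has dimension $|F|$.

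If it does not, some eigenvector of $SAS$ is orthogonal to $Sb$. Equivalently, there are $q\ne0$ and $\lambda>0$ with $Aq=\lambda S^{-2}q$ and $b^Tq=0$. Let $I$ be the support of $q$. Then $q$ belongs to

$$V_I=\{q\in\mathbb R^I:\ b^Tq=0,\ (Aq)_i=0\text{ for }i\in F\setminus I\}.$$

This is a proper subspace of $\mathbb R^I$. For if $b_I=0$, regularity implies that some index outside $I$ is adjacent to $I$.

For $i\in I$ we have $S_{ii}^{-2}=(Aq)_i/(\lambda q_i)$. These $|I|$ numbers are smooth functions of $(\lambda,q/\|q\|)$, which ranges over a manifold of dimension at most $|I|-1$. They therefore lie in a null set. There are finitely many supports $I$, so the claim follows.

Full Krylov dimension is an open condition, and there are finitely many sets $F$. Hence one rational scaling works for all of them. With the gradient taken at the origin, conjugate gradients then has nonzero residuals at steps $0,\dots,|F|-1$. By continuity, near the origin their norms exceed some fixed $\eta_*>0$ times the initial residual norm. The truncation test is thus first met by the exact solution.

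Multiplying $Q$ by a small positive rational leaves these ratios unchanged and makes $\|g\|^2\le\eta_*$ on the box. q.e.d.

## 4. Undecidability of convergence

A two-counter machine is a finite program whose instructions increment a counter, decrement a positive counter, branch on whether a counter is zero, or halt. We use the following theorem of Minsky [12]: *there is a two-counter machine for which the set $\mathcal K$ of integers $N\ge0$ such that it halts from the counter values $(N,0)$ is undecidable.* Fix such a machine.

### 4.1. Pebble machines

A **pebble machine** has finitely many states, including a halting state $h$, a head at an integer position $m$, and three pebbles. Each pebble is either held or lies at an integer position $\pi_i$.

In a state $q\ne h$ the machine asks whether a specified pebble $i(q)$ lies at or to the left of the head. According to the state and the answer, it may put down a held pebble at the head or pick up a pebble lying there. It then moves the head by $\nu\in\{-1,0,1\}$ and changes state. We require that the states have two colors, which alternate during a run.

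**Lemma 4.1:** *There are a pebble machine and a constant $C_1$ with the following properties. Start with the head at $m_0$ and the pebbles at $m_0,\ m_0+N,\ m_0$. The machine halts if and only if $N\in\mathcal K$, and takes at least as many steps as the counter machine. If it halts, no pebble is then to the left of the head. In either case its head positions satisfy*

$$\sum_k\sigma^{m_k}\le C_1(N+1)\sigma^{m_0}. \tag{10}$$

**Proof:** Represent the counters by $\pi_1-\pi_0$ and $\pi_2-\pi_0$. To *find* a pebble, move left until it is strictly to the right of the head, and then move right until it is not. To *advance* a pebble, find it, pick it up, move right once and put it down.

Counter 1 is incremented by advancing pebble 1, and decremented by advancing pebbles 0 and 2. It is tested for zero by finding pebble 0 and asking about pebble 1. Counter 2 is treated symmetrically. After each instruction, advance all three pebbles. To halt, find pebble 0 and enter $h$. Alternating colors are obtained by duplicating the nonhalting states and, if necessary, idling once before entering $h$.

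During instruction $j=0,1,\dots$ the head stays in $[m_0+j-1,\ m_0+N+2j+2]$, and the instruction takes $O(N+j+1)$ steps. Summing over $j$ gives (10). q.e.d.

### 4.2. Simulation by a switching system

Fix an integer $L\ge4/(\beta\sigma)$ and put $\theta=1-1/L$, so that $\theta^3>\sigma$. Use one register for each state, one for each pebble, and one clock for each color. The clock with the color of the current state is **running**, and the other is **resting**.

A vector $y$ **encodes** a configuration with state $q$ and head position $m$ if the following hold with $\alpha=\sigma^m$.

- (E1) $\theta\alpha\le y_q\le\alpha$, and all other state registers vanish.
- (E2) A held pebble has register 0. A pebble at position $\pi$ has register in $[\theta\sigma^\pi,\sigma^\pi]$.
- (E3) The running clock lies in $[(1+\beta)\alpha,(1+3\beta)\alpha]$, and the resting clock lies in $(0,\sigma\alpha]$.

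Consider the transition from a state $q\ne h$ under an answer $o$, with head move $\nu$. Let $\Delta(q,o)$ be the vector with entries

- $\sigma^\nu$ on the next state and $-1$ on all other states;
- $1$ on a pebble put down, $-1$ on a pebble picked up, and $0$ on the other pebbles;
- $(1+2\beta)\sigma^\nu$ on the resting clock and $0$ on the running clock.

Write $a$ for the sum of the state registers. The sensors, displayed as linear forms in $y$, and their drifts are as follows.

| One for each | Sensor | Drift |
|---|---|---|
| state $q\ne h$ | $2y_q-a$ | $\Delta(q,\text{yes})$ |
| state $q\ne h$ | $\theta^2(2y_q-a)-y_{i(q)}$ | $\Delta(q,\text{no})-\Delta(q,\text{yes})$ |
| clock $\chi$ and $j=1,\dots,L$ | $Ly_\chi-ja$ | $-1/L$ on clock $\chi$, zero elsewhere |

Let $s_0$ be the form $2y_h-a$, and include one further sensor $s_J=s_0$. Next add $\Lambda y_h$ to every sensor, for a large integer $\Lambda$. This changes no sensor value at a nonhalting encoding. At a halting encoding with no pebble to the left of the head, all registers are at most $2\alpha$ and $y_h\ge\theta\alpha$. We can therefore fix $\Lambda$ so that every sensor is positive there. Finally, choose $d_J$ to satisfy (5).

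**Lemma 4.2:** *Consider a run from Lemma 4.1 with $\sum_k\sigma^{m_k}\le1/(2L)$. Let $y^0$ encode its initial configuration, with each pebble register at least $(1-\frac1{2L})\sigma^{\pi_i}$. Generate $y^k$ by (6) with steps $\sigma^{m_k}$. Then $y^k$ encodes configuration $k$. If that configuration is not halting, $s_0^Ty^k<0$ and $y^k$ is timed for $\sigma^{m_k}$.*

**Proof:** We use induction. Let $y$ encode a configuration with state $q\ne h$, and put $\alpha=\sigma^m$ and $\alpha'=\sigma^{m+\nu}\ge\sigma\alpha$. We have $a=y_q$. Thus $s_0$, $s_J$ and the sensors belonging to other states are negative, while the first sensor of $q$ is positive.

If the answer is yes, then $y_{i(q)}\ge\theta\alpha>\theta^2a$. If it is no, then $y_{i(q)}\le\sigma\alpha<\theta^2a$. The first two rows of the table therefore contribute exactly $\Delta(q,o)$ to $T(y)$, where $o$ is the correct answer.

*States.* The next state differs from $q$, since the colors alternate. Its register changes from 0 to $\alpha'$. All other state registers are at most $\alpha$ and have target $-1$, so they become zero. This gives (E1).

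*Pebbles.* A pebble put down receives the value $\alpha$, and a pebble picked up receives the value 0. Every other pebble register is multiplied by $1-\alpha$. The product of these factors over the whole run is at least $1-\frac1{2L}$, and $(1-\frac1{2L})^2\ge\theta$. This gives (E2).

*The running clock.* Its value exceeds $a$, so all $L$ of its sensors are positive and its target is $-1$. Its new value lies in $[\beta\alpha/2,3\beta\alpha]\subset(0,\sigma\alpha']$.

*The resting clock.* Let its value be $\zeta\alpha$, where $0<\zeta\le\sigma$, and let $\lambda$ be the fraction of its sensors that are positive. The ratio $\zeta'=\zeta\alpha/a$ is less than 1. Both $\lambda$ and $\zeta$ lie in $[\zeta'-1/L,\zeta']$, so $|\lambda-\zeta|\le1/L$. The target of this clock is

$$(1+2\beta)\sigma^\nu-\lambda\ge2\beta\sigma-1/L\ge\beta\sigma .$$

Hence $y$ is timed for $\alpha$. The new value of the clock differs from $(1+2\beta)\alpha'$ by

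$$\alpha\,|\zeta-\lambda-\alpha\zeta|\le2\alpha/L\le\beta\alpha'.$$

The two clocks now exchange roles, and (E3) holds. q.e.d.

The last estimate does not depend on earlier clock errors. This is what allows the simulation to continue indefinitely while the steps shrink to zero.

### 4.3. Convergence of truncated projection methods

**Proposition 4.1:** *For each rational $\sigma\in(0,1)$ there are a problem BQP with rational data and an interior solution, a number $\eta_*>0$, and a computable sequence of rational feasible points $x^{(N)}$ with the following properties. Run TP from $x^{(N)}$ with any $\gamma\in(0,\frac12)$, either test (2) or (3), and either arbitrary forcing terms in $[0,\eta_*]$ or the rule (4).*

*(a) If $N\in\mathcal K$, the method terminates at $x^*$, after at least as many iterations as the counter machine takes steps.*

*(b) If $N\notin\mathcal K$, the iterates converge to a nonstationary point.*

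*In both cases, every iterate other than $x^*$ retains more than 99 percent of the initial gap.*

**Proof:** Apply the construction of Section 3 to the system of Section 4.2. Fix a small rational $r_1>0$. Given $N$, let $m_0$ be the least positive integer with $(N+1)\sigma^{m_0}\le r_1$.

Let $X_N$ be the set of points $(y^0,0,0,\xi)$ with $y^0$ as in Lemma 4.2 and $|\xi|\le\sigma^{m_0}$. Each coordinate of $X_N$ is either identically zero or ranges over an interval of positive length with computable rational endpoints. Let $x^{(N)}$ be its center.

Run exact TP from any point of $X_N$. By Lemmas 3.1(b) and 4.2, it follows the pebble machine with $\alpha_k=\sigma^{m_k}$, as long as the machine has not halted and $\|x_k\|\le r$. By (10),

$$\|x_k\|\le\|x_0\|+C\sum_{j<k}\sigma^{m_j}=O(r_1),$$

uniformly in $N$ and $k$. For small $r_1$, induction shows that all the smallness assumptions of the two lemmas hold throughout the simulation.

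If the machine halts, all sensors become positive, and Lemma 3.1(a) gives $x^*$ at the next iteration. Otherwise the displacements are summable, and the iterates converge to a point of norm at most $r$. This point is not $x^*$, the only stationary point. Lemma 3.1(c) gives the assertion about the gap.

Finally, rescale the problem and the starting points by Lemma 3.2. Choose $r_1$ small enough that the simulation stays in the neighborhood given by that lemma. The truncated and exact methods then generate the same iterates. q.e.d.

**Corollary 4.1:** *For the problem and methods of Proposition 4.1, it is undecidable whether TP converges to $x^*$ from a given rational starting point. Moreover, no total computable function of the starting point bounds, for all terminating runs, the number of iterations needed to reduce the gap by one percent.*

**Proof:** A test for convergence from $x^{(N)}$ would decide $\mathcal K$. A computable bound would also decide $\mathcal K$, since one could run the counter machine for that many steps. q.e.d.

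**Remark 4.1:** An interior solution is nondegenerate, so part (b) contradicts both Propositions 4.1 and 4.2 of [7]. The gap in that argument is the passage to the limit in its inequality (16). The base point and the step vary together there, and the derivative along the projected path at the limit point does not control such quotients.

When $x^*$ is interior, exact TP succeeds at once from every interior point. A single binding constraint is enough to make the failure occur on open sets.

**Proposition 4.2:** *Fix $\sigma$ and $\gamma$, and use test (2). There are a nondegenerate problem BQP with rational data and exactly one constraint active at its solution, a number $\eta_*>0$, and a computable sequence of nonempty open feasible boxes $O_N$, such that the conclusions of Proposition 4.1 hold for every start in $O_N$.*

**Proof:** Take the preceding problem before rescaling. Add a variable $0\le b\le1$ and put

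$$\widehat Q(x,b)=Q\big(x-b(x^*+\mathbf 1)\big)+\tfrac W2(b+1)^2 .$$

For a large integer $W$ we have $\partial\widehat Q/\partial b>0$ on the box. The solution is then $(x^*,0)$, and it is nondegenerate. Once $b=0$, this variable stays binding and TP runs as it does on $Q$. The unconstrained minimizer is $(-\mathbf 1,-1)$, with value zero.

Choose rationals with $\gamma<\gamma_1<\gamma_2<\min\{1,\gamma/\sigma\}$, and let $t_0$ be a small power of $\sigma$. Define $O_N$ as follows. The coordinates that vanish on $X_N$ range over $(0,t_0)$. The other coordinates of $x$ range over the open middle halves of their intervals in $X_N$. The variable $b$ ranges over $(\gamma_1t_0,\gamma_2t_0)$.

At a point of $O_N$ nothing is binding, and the exact direction satisfies $-g^Tp=2\widehat Q=W(1+b)^2+O(1)$. Any step $t\in[t_0,1]$ sends $b$ to zero and decreases $\widehat Q$ by $W(b+b^2/2)+O(t)$. The implied constants are independent of $W$ and $N$. Thus (2) reads

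$$\frac bt\Big(1+\frac b2\Big)\ge\gamma(1+b)^2+O(1/W).$$

We have $b/t_0>\gamma_1>\gamma$, whereas $b/t<\sigma\gamma_2<\gamma$ for $t\ge t_0/\sigma$. For $W$ large and $t_0$ small, the accepted step is therefore $t_0$.

This step sends $b$ and the coordinates in $(0,t_0)$ to zero, and moves each other coordinate by at most $2t_0$. If $8t_0$ is less than the length of every nontrivial interval of $X_N$, the next iterate lies in $X_N\times\{0\}$. Such a $t_0$ is computable from $N$.

The full index set is regular for $\widehat Q$, since $\partial\widehat Q/\partial b\neq0$ at the origin. The proof of Proposition 4.1 now applies, with $r_1$ decreased to suit the rescaling and the gap of $\widehat Q$. q.e.d.

## 5. Perturbations and safeguards

### 5.1. A lower bound that survives perturbation

The infinite runs above use the exact cancellation in (7). We now show that long stalls persist when the data are perturbed, and also under the usual safeguard.

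**Bertsekas' method** [3] with tolerance $\epsilon>0$ sets $\epsilon_k=\min\{\epsilon,\|x_k-[x_k-g(x_k)]^\#\|\}$. Let $I$ contain the indices within $\epsilon_k$ of a lower bound with $g_i>0$, or of an upper bound with $g_i<0$, and let $F$ be its complement. We take $p_F=-H_{FF}^{-1}g_F$ and $p_I=-g_I$. The backtracking test is

$$Q(x(t))-Q(x)\le\gamma\big\{t\,g_F^Tp_F+g_I^T(x(t)-x)_I\big\}. \tag{11}$$

**Proposition 5.1:** *Fix $\sigma$ and $\gamma$. There are a problem BQP with twelve variables and an interior solution, and constants $c_1,\delta_0>0$, such that for each $\delta\in(0,\delta_0]$ some feasible starting point has the following properties.*

*(a) Under every perturbation of $H$ and $c$ of norm at most $\delta$, with $H$ symmetric, exact TP retains more than 99 percent of the initial gap for at least $c_1/\delta$ iterations. So does Bertsekas' method with any tolerance $\epsilon\le\delta$.*

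*(b) On the unperturbed problem, Bertsekas' method with $\epsilon=\delta$ halves the gap in $O(1/\delta)$ iterations.*

**Proof:** Take a switching system whose only registers are the clocks, with

$$s_1=d_2=(1,-1),\qquad s_2=d_1=(-1,1),\qquad s_0=s_3=(-1,-1),\qquad d_3=(-2,-2).$$

It satisfies (5), and (9) has twelve variables. Let $\alpha$ be the smallest power of $\sigma$ that is at least $(2C+2/\beta)\delta$. Start from $y=\alpha(1+2\beta,2\beta)$ with all other variables zero.

Suppose that $y$ is within $\beta\alpha$, in the maximum norm, of this vector or of its mirror image. Then $y$ is timed for $\alpha$, we have $s_0^Ty<0$, and every sensor has absolute value at least $\alpha/2\ge C\delta$. By Lemma 3.1(b), the iteration transfers $\alpha$ from the larger clock to the smaller, up to an error $O(\alpha^2)$. This transfer exchanges the two reference vectors.

After $k$ iterations the accumulated error is $O(k\alpha^2)$, and $\|x_k\|=O((k+1)\alpha)$. The hypotheses therefore persist for a fixed positive multiple of $1/\alpha$ iterations. Lemma 3.1(c) gives (a) for TP.

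Along this run both clocks are at least $\beta\alpha>\epsilon$, and no $v_j$ has zero gradient. Hence $I=\mathcal B(x_k)$. The projection keeps these variables fixed, and (11) reduces to (2). Bertsekas' method thus generates the same iterates.

For (b), consider iterates whose gap is at least half the initial gap, and hence at least a positive constant. By compactness, $\epsilon_k=\epsilon$ there when $\epsilon$ is small. Convexity bounds the gap by $g^T(x-x^*)\le O(\|g_F\|+\epsilon)$, so $-g_F^Tp_F$ is bounded away from zero.

If $t\|p\|_\infty\le\epsilon$, a variable in $F$ can be projected only onto a bound within $\epsilon$ of it. By the definition of $I$, this does not increase $g^T(x(t)-x)$. That quantity is therefore at most the expression in braces in (11), and the second order term is $O(t^2)$. All steps below a fixed multiple of $\epsilon$ pass the test, so each iteration decreases $Q$ by $\Omega(\epsilon)$. q.e.d.

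### 5.2. A convergent line search

A **breakpoint** is a step $t>0$ at which a component of $x_k+tp_k$ reaches a bound. Inserting only the first breakpoint into the decreasing list of trial steps does not affect Proposition 4.1, because the current state register reaches zero before the step $\alpha_k$. Inserting all of them removes the difficulty.

**Proposition 5.2:** *Modify TP so that it tries, in decreasing order, the powers of $\sigma$ together with all breakpoints in $(0,1]$, using test (2). If $\eta_k\le\eta<1$, then on every problem BQP the method terminates at $x^*$ or converges to it. If the problem is nondegenerate and all $\eta_k=0$, the method terminates.*

**Proof:** Small steps pass (2), since projection then affects only active nonbinding variables and improves the first order term. Conjugate gradient directions satisfy $g^Tp=-p^THp$ and $\|H\|\,\|p\|\ge(1-\eta)\|g^P\|$, and they are bounded on the box.

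Suppose that an infinite run has $\|g^P(x_k)\|$ bounded away from zero. Then so is $-g(x_k)^Tp_k$. By (2), $\sum\alpha_k<\infty$, and $x_k$ converges to a point $\bar x$.

Call a bound *firm* if it is binding at $\bar x$ with a nonzero gradient component. For large $k$, a firm bound that has been reached stays binding. Hence eventually no new firm bound is reached. Let $t_k$ be the first step at which $x_k(t)$ reaches a new firm bound, with $t_k=\infty$ if there is none.

For a small fixed $\tau>0$, large $k$ and $t\le\min\{\tau,t_k\}$, projection acts only at bounds that are active at $\bar x$ but not firm. Therefore

$$Q(x_k(t))-Q(x_k)\le t\,g(x_k)^Tp_k+o(1)\,t+O(t^2).$$

After decreasing $\tau$, all these steps pass (2). Thus $\alpha_k\ge\min\{\sigma\tau,t_k\}$. Since $\alpha_k\to0$, eventually $\alpha_k\ge t_k$, a contradiction.

Consequently $\liminf\|g^P(x_k)\|=0$ on every infinite run. The gap is decreasing and is at most $g^P(x_k)^T(x_k-x^*)$, so $x_k\to x^*$. In the nondegenerate case, a point near $x^*$ with small projected gradient has the same binding set as $x^*$. The exact step from that point reaches $x^*$. q.e.d.

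### 5.3. Relationship to existing results

Wolfe's example [15] exhibits jamming for a nonquadratic objective. Bertsekas [3] identified the discontinuity of the binding set as a danger for projected Newton methods, and modern projected searches have convergence theories of their own [10]. Proposition 5.2 is in the spirit of McCormick's use of bent search paths to prevent jamming [11].

Wu and Xie [16] state an $O(\epsilon^{-3})$ bound for Bertsekas' method on nonconvex problems and attribute the excess over $\epsilon^{-2}$ to short steps. Proposition 5.1 shows that a factor $1/\epsilon$ from the tolerance does occur, at fixed accuracy on a fixed convex quadratic. It does not show that their full bound is sharp.

Simulating machines by simple dynamical systems is an established technique. The closest precedents we know are the systems with piecewise constant derivatives of Asarin, Maler and Pnueli [1] and the saturated linear systems of Blondel, Bournez, Koiran and Tsitsiklis [4]. Automata with pebbles go back to Blum and Hewitt [5], and storing counters as distances is standard. In [1, 4] the dynamics can be designed directly. Here it must arise from one positive definite matrix, and every step must decrease the associated quadratic.

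Within optimization, predicting the simplex method [9] or online gradient descent [6] can be PSPACE-hard. Active set methods also have exponential lower bounds for other classes of objectives [8]. Those results concern families of growing size. We know of no earlier result that makes convergence of a standard descent method to the solution of a fixed strictly convex quadratic program undecidable.

## Conclusions

The convergence and termination statements for TP in [7] do not hold as stated. Even on one problem with an interior solution, no decidable condition characterizes the successful starting points, and no computable function bounds the successful runs. Bertsekas' safeguard with tolerance $\epsilon$ replaces the failure by a delay that can have order $1/\epsilon$. A search through all breakpoints restores convergence without a tolerance.

The undecidability results concern exact arithmetic and an exact stopping test. We have not tried to make the dimension or the condition number small. The threshold $\eta_*$ depends on the problem, and rule (4) is covered by scaling the objective. We make no claim about the conjugate gradient projection methods of Framework #1 in [7], or about the typical performance of TP.

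## References

[1] E. Asarin, O. Maler and A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science* 138:35-65, 1995.

[2] D.P. Bertsekas. On the Goldstein-Levitin-Polyak gradient projection method. *IEEE Transactions on Automatic Control* 21:174-184, 1976.

[3] D.P. Bertsekas. Projected Newton methods for optimization problems with simple constraints. *SIAM Journal on Control and Optimization* 20:221-246, 1982.

[4] V.D. Blondel, O. Bournez, P. Koiran and J.N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. *Journal of Computer and System Sciences* 62:442-462, 2001.

[5] M. Blum and C. Hewitt. Automata on a 2-dimensional tape. In *Symposium on Switching and Automata Theory*, 1967.

[6] V. Chatziafratis, T. Roughgarden and J.R. Wang. On the computational power of online gradient descent. In *Conference on Learning Theory*, 2019.

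[7] R.S. Dembo and U. Tulowitzki. *On the minimization of quadratic functions subject to box constraints.* Technical Report 302, Yale Research Center for Scientific Computation, 1983, revised 1984.

[8] Y. Disser and N. Mosis. An unconditional lower bound for the active-set method on the hypercube. arXiv:2502.18019, 2025.

[9] J. Fearnley and R. Savani. The complexity of the simplex method. In *ACM Symposium on Theory of Computing*, 2015.

[10] M.W. Ferry, P.E. Gill, E. Wong and M. Zhang. Projected-search methods for bound-constrained optimization. arXiv:2110.08359, 2021.

[11] G.P. McCormick. Anti-zigzagging by bending. *Management Science* 15:315-320, 1969.

[12] M.L. Minsky. *Computation: Finite and Infinite Machines*, Chapter 14. Prentice-Hall, 1967.

[13] J.J. Moré and G. Toraldo. On the solution of large quadratic programming problems with bound constraints. *SIAM Journal on Optimization* 1:93-113, 1991.

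[14] Y. Tassa, N. Mansard and E. Todorov. Control-limited differential dynamic programming. In *IEEE International Conference on Robotics and Automation*, 2014.

[15] P. Wolfe. On the convergence of gradient methods under constraint. *IBM Journal of Research and Development* 16:407-411, 1972.

[16] H. Wu and Y. Xie. A study on two-metric projection methods. arXiv:2409.05321, 2024.
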